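# Statistical Query Lower Bounds for Triple Robust Estimation with a Missing Exposure

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a binary exposure is missing at random, triple robust (TR) estimation aims to recover its effect on a binary outcome from correct logistic propensity score and outcome models, even if the missingness and imputation models are both wrong. In this article, we compare this fifth scenario with the four covered by two-layer double robust (DR) estimation. We assume $p$ sub-Gaussian covariates of unknown distribution, bounded coefficient norms and a fixed positivity constant. When $n\gg p$, convex programs consistently estimate the causal odds ratio in the DR scenarios, and global likelihood maximization adds the fifth. However, if the constants defining the class are sufficiently permissive, a statistical query algorithm with polynomially many queries needs an effective sample size of order at least $p^2$ in the fifth scenario, whereas $p$ suffices in the other four, both up to logarithms. For $r$-sparse coefficients with $r\le\sqrt p$, the gap is $r^4$ against $r$. The lower bound also covers U-statistics of low order, but it is not a bound for all polynomial-time algorithms. With two covariates, the same construction gives a false solution of the TR estimating equations, at which the fitted and Bayes imputations agree.

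## 1 Introduction

Observational studies in epidemiology often lack the exposure status of some participants. An analysis must then adjust for both confounding and missingness. Under the missing at random (MAR) assumption, four working models are available for this purpose: the missingness, imputation, propensity score (PS) and outcome models.

Williamson et al. [2] give a two-layer DR estimator, which needs one correct model from the first two and one from the last two. Zhang et al. [3] and Shi, Zhu and Dubin [1] also cover a fifth scenario, in which only the PS and outcome models are correct. In [1], Bayes' rule converts these two models into an imputation model, and the five scenarios together are called the "TR group properties". Kennedy [4] develops the nonparametric efficiency theory and calls for a broader study of triple robustness.

However, two questions remain about the fifth scenario. First, the Bayes step is circular: the imputation is computed from PS and outcome coefficients that are themselves estimated using the imputation. The true coefficients solve the resulting population equations, but other solutions have not been excluded. Second, the observed-data likelihood could choose among solutions, but it is not concave. The fixed-dimensional theory in [1] does not say whether a tractable replacement exists when there are many covariates.

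These questions motivate our main construction. We give populations with correct PS and outcome models in which every observed stratum of outcome, missingness and exposure has the first three covariate moments of a standard normal vector. They imitate a population with no confounding and a causal odds ratio larger by any prescribed factor, at the price of constants that depend on this factor. Under the assumptions of Section 2, we deduce a separation within the statistical query (SQ) model. Up to logarithms, the DR scenarios need an effective sample size of at most $r$, the number of nonzero coefficients, and the fifth needs at least $\min(r^4,p^2)$. Matching two moments already produces a false solution of the equations in [1].

To clarify the relation with earlier work, the SQ model is due to Kearns [5], and we use the version of Feldman et al. [6]. Hiding a moment-matched distribution in a dense or sparse subspace is the method of Diakonikolas et al. [7]. Duality has been used to build such distributions [8], conditional moment matching governs single-index models [9], and Brennan et al. [10] connect SQ bounds with low-degree statistics. For missing data, Verchand et al. [11] and Diakonikolas et al. [12] prove computational gaps when data are missing *not* at random. Ray Choudhury et al. [13] give an efficient algorithm for logistic regression with covariates missing *completely* at random. Our contribution is to match the moments under MAR while both logistic regressions remain exactly correct.

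Section 2 gives the notation and models, Section 3 the upper bounds, and Section 4 the example and lower bounds. Section 5 is a discussion. All proofs are in the supplementary material.

## 2 Notations and Models

### 2.1 Notations and Causal Framework

Let $X\in\mathbb R^p$ be the covariates, $A$ a binary exposure, $Y$ a binary outcome, and $R=1$ when $A$ is missing. We observe $n$ independent copies of $O=(X,S)$, where the stratum $S=(Y,R,(1-R)A)$ takes six values. Write

$$
\begin{aligned}
\pi&=P(R=0\mid X,Y), & \lambda_a&=P(A=a\mid X,Y),\\
e_a&=P(A=a\mid X), & \mu_a&=P(Y=1\mid A=a,X).
\end{aligned}
$$

Without unmeasured confounding, the potential outcome means and the causal odds ratio are

$$
\tau_a=E\,\mu_a(X),\qquad \tau=\frac{\tau_1/(1-\tau_1)}{\tau_0/(1-\tau_0)}.
$$

For a constant $\Gamma\ge2$, let $\mathcal P(\Gamma)$ contain the laws satisfying three assumptions:

1. MAR: $R\perp A\mid(X,Y)$.
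2. Positivity: $\pi,e_1,\mu_0,\mu_1\in[1/\Gamma,1-1/\Gamma]$ almost surely.
3. Sub-Gaussian covariates: $E\exp\{(\nu^TX)^2/\Gamma^2\}\le2$ for every unit vector $\nu$.

### 2.2 Models

Following [1], the missingness (MS), imputation (Imp), PS and outcome (OR) models are

$$
\begin{aligned}
\operatorname{logit}(1-\pi)&=\gamma^T(1,X,Y), & \operatorname{logit}\lambda_1&=\delta^T(1,X,Y),\\
\operatorname{logit}e_1&=\alpha^T(1,X), & \operatorname{logit}\mu_a&=\beta^T(1,X,a).
\end{aligned}
$$

Fix $2\le r\le p$. We call a model *correct* if it holds with a coefficient vector of Euclidean norm at most $\Gamma$ and at most $r$ nonzero coefficients on $X$. The case $r=p$ imposes no sparsity. We consider two subsets of $\mathcal P(\Gamma)$:

- $\mathcal M_{DR}$ contains the laws for which MS or Imp is correct, and also PS or OR is correct.
- $\mathcal M_{TR}$ contains $\mathcal M_{DR}$ and the laws for which both PS and OR are correct.

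The Bayes imputation is obtained by substituting the PS and OR models into

$$
\lambda_a=\frac{e_a\mu_a^Y(1-\mu_a)^{1-Y}}{\sum_{a'}e_{a'}\mu_{a'}^Y(1-\mu_{a'})^{1-Y}}.\tag{1}
$$

### 2.3 Two Classes of Procedures

An *SQ algorithm with effective sample size $n$* adaptively chooses functions $\phi(O)\in[0,1]$. For each one, an oracle may return any number within

$$
\max\left\{1/n,\ \sqrt{E\phi\,(1-E\phi)/n}\right\}
$$

of $E\phi$. This is the VSTAT$(n)$ oracle of [6]. The algorithm may be randomized and may compute without limit between queries. It models methods that use data through sample averages and tolerate errors of sampling size.

A *statistic of order $D$* is a sum of square-integrable terms, each depending on at most $D$ of the $n$ observations. This class includes U-statistics of order $D$ with arbitrary square-integrable kernels.

## 3 DR and TR Estimators

### 3.1 Review of the Estimating Equations

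For working functions $\pi$ and $\lambda_a$, define

$$
W_a^{(1)}=\frac{(1-R)I(A=a)}{\pi},\qquad W_a^{(2)}=\lambda_a,\qquad
W_a=\lambda_a+\frac{1-R}{\pi}\{I(A=a)-\lambda_a\}.\tag{2}
$$

The TR-AIPW estimator of [1] solves the logistic score equation for $\gamma$, the complete-case score equation for $\delta$, and

$$
\begin{gathered}
\mathbb P_n\sum_aW_a\,(1,X)(a-e_1)=0,\qquad
\mathbb P_n\sum_aW_a\,(1,X,a)(Y-\mu_a)=0,\\
\tau_a=\mathbb P_n\{W_a(Y-\mu_a)/e_a+\mu_a\},
\end{gathered}\tag{3}
$$

where $\mathbb P_n$ is the sample average. We call all these equations the *Bayes system* when $\lambda_a$ in $W_a$ is given by Equation (1).

### 3.2 Two Estimators for Many Covariates

We first give benchmarks for the lower bounds. Split the sample into four folds of size $\lfloor n/4\rfloor$, and restrict every coefficient vector to the convex set

$$
\Theta=\{\theta:\ |\theta|_2\le\Gamma,\ |\theta|_1\le\Gamma\sqrt{r+2}\}.
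$$

Let $\ell(y,t)=\log\{1+\exp(t)\}-yt$. Clipping means projection onto $[1/\Gamma,1-1/\Gamma]$. The estimator $\hat\tau^{TR}$ has four stages, and $\hat\tau^{DR}$ omits Stage 2.

1. On fold 1, fit MS, and Imp on the complete cases, by maximum likelihood. Clip $\hat\pi$.
2. On fold 1, globally maximize the observed-data likelihood of $(\alpha,\beta)$ and compute the Bayes imputation. Use it as $\hat\lambda$ if it has smaller squared error than the Imp fit on the complete cases of fold 2.
3. On fold 3, for $j=1,2$, minimize $\mathbb P_n\sum_aW_a^{(j)}\ell\{a,\alpha^T(1,X)\}$ and $\mathbb P_n\sum_aW_a^{(j)}\ell\{Y,\beta^T(1,X,a)\}$. For each model, keep the fit with the smaller loss under the weights $W_a$. Clip $\hat e_a$.
4. On fold 4, compute $\hat\tau_a$ from the last line of Equation (3), clip it, and form the odds ratio.

**Theorem 1.** *Let $n\ge4$ and $d=\min(r\log p,p)$. For a constant $C$ depending only on $\Gamma$:*

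*(a) $E|\log\hat\tau^{DR}-\log\tau|\le C(d/n)^{1/8}$ throughout $\mathcal M_{DR}$, and all six optimizations defining $\hat\tau^{DR}$ are convex.*

*(b) $E|\log\hat\tau^{TR}-\log\tau|\le C(d/n)^{1/8}$ throughout $\mathcal M_{TR}$.*

*(c) An SQ algorithm with effective sample size $n$ and $O(p^2n)$ queries estimates $\log\tau$ within $C(r\log n/n)^{1/8}$ throughout $\mathcal M_{DR}$, for every valid oracle.*

The proof, in S.1, uses standard tools, and we have not optimized the exponent $1/8$. In summary, $n\gg d$ observations contain enough information in all five scenarios.

## 4 Limits of TR Estimators

### 4.1 Moment-Matched Populations

Let $V$ range over the $p\times2$ matrices with orthonormal columns and at most $r$ nonzero rows.

**Theorem 2.** *There are absolute constants $b_0,C_0$ with the following property. Let either $k=2$ and $b>0$, or $k=3$ and $b\ge b_0$. There exist $\Gamma$ and $\tau_*\in(1,\exp(b))$, depending only on $(k,b)$, and for all $2\le r\le p$ there exist laws $P_0,P_V\in\mathcal P(\Gamma)$, such that:*

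*(a) Under $P_0$, $X\sim N(0,I_p)$ is independent of $(A,Y,R)$, all four models are correct, and $\tau=\exp(b)$.*

*(b) Under every $P_V$, PS and OR are correct and $\tau=\tau_*$. If $k=3$, then $\tau_*\le C_0$.*

*(c) For every stratum $s$ and every polynomial $g$ of degree at most $k$,*

$$
E_V\{g(X)I(S=s)\}=E_0\{g(X)I(S=s)\}.\tag{4}
$$

We write $\Delta=b-\log\tau_*>0$ for the gap. When $k=3$, it grows without bound as $b$ increases.

The construction, in S.2, uses the plane of the two linear predictors. On this plane, the level curves of $P(Y=1\mid X)$ and of the Bayes imputation are bent. Their shape lets us balance the outcome groups with one density, and the exposure groups with another density having the same covariance. The missingness mechanism then carries the first density into the second.

### 4.2 A False Solution of the Bayes System

**Proposition 3.** *Take $p=r=k=2$ and any $b>0$, and sample from $P_V$ with $V=I_2$. With probability tending to one, the Bayes system has a solution that converges to the parameter values of $P_0$ and satisfies*

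$$
\hat\tau=\exp(b)+O_p(n^{-1/2}),
$$

*although $\tau=\tau_*<\exp(b)$. At this limit, the fitted imputation model equals the Bayes imputation, and the expected observed-data log-likelihood has a strict local maximum.*

The proof is in S.3. Consequently, consistency in the fifth scenario requires a rule for selecting a solution. Checking for a local maximum of the likelihood does not reject the false one. Neither does the comparison of the two imputations suggested in the discussion of [1].

### 4.3 Lower Bounds

The next result applies to procedures that need not use Equation (3) at all.

**Theorem 4.** *Take $(k,b)$ and the laws of Theorem 2. There is $c>0$, depending only on $(k,b)$, such that the following holds for every integer $D\ge1$ whenever*

$$
n\le c\,\min\left\{r/D,\ \sqrt{p/D}\right\}^{k+1}.\tag{5}
$$

*(a) For every SQ algorithm with effective sample size $n$ and at most $2^{D-3}$ queries, there are a law among $P_0,P_V$ and a valid oracle under which its error for $\log\tau$ is at least $\Delta/2$ with probability at least $1/3$.*

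*(b) Every statistic of order $D$ has root mean squared error at least $\Delta/3$ for $\log\tau$ under some law among $P_0,P_V$.*

The proof is in S.4. Choose $k=3$ and $D=\lceil\log^2p\rceil$, so that $2^{D-3}$ eventually exceeds every polynomial in $p$. Equation (5) then allows $n$ of order $p^2/\log^4p$ when $r=p$, and of order $r^4/\log^8p$ when $r\le\sqrt p$. The case $k=2$ gives the smaller threshold $\min(r^3,p^{3/2})$, up to logarithms, for every positive exposure coefficient $b$. Table 1 collects the results.

**Table 1.** Sample sizes for uniformly consistent estimation of $\log\tau$, up to logarithms, for a sufficiently large fixed $\Gamma$.

| Class | Correct models | Unrestricted computation | SQ, polynomially many queries |
|---|---|---|---|
| $\mathcal M_{DR}$ | MS/Imp + PS/OR | $n\gg r$ suffices | $n\gg r$ suffices |
| $\mathcal M_{TR}$ | the above, or PS + OR | $n\gg r$ suffices | $n\gtrsim\min(r^4,p^2)$ is necessary |

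## 5 Discussion

The Bayes step of [1] supplies a scenario that two-layer DR estimation lacks. We have shown that, for SQ algorithms, this addition costs a power of the dimension or sparsity. The cost arises with exactly correct PS and outcome models and with weights bounded uniformly in $n$ and $p$.

Our results have three limitations. First, they cover two classes of procedures, so for general polynomial-time algorithms they are evidence only. Second, the covariate law and the missingness mechanism are chosen adversarially, and the constants come from compactness arguments. The positivity constant may be very small, and we make no claim about any particular data set. Finally, we have not shown that $\min(r^4,p^2)$ observations suffice for an efficient algorithm.

Further research could determine the exact threshold, and find conditions on the covariates or the missing rate under which the Bayes system has a unique solution.

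# Supplementary Material

## S.1 Proof of the Upper Bounds

Here $C$ depends only on $\Gamma$, $\|\cdot\|$ is the $L_2(P)$ norm, and $w=\sqrt{d/n}$. Clipping bounds the error, so we may assume $w\le1$.

### S.1.1 Uniform Deviations

Suppose a loss $g_\theta(O)$ is a $C$-Lipschitz function of at most three linear predictors with coefficients in $\Theta$, and $|g_0|\le C$. On any fold,

$$
E\sup_\theta|\mathbb P_ng_\theta-Eg_\theta|\le Cw.\tag{S.1}
$$

To see this, symmetrize the increments $\pm(g_\theta-g_0)$ and apply the contraction inequality of [14]. It states that, for $L$-Lipschitz functions $h_i$ of vectors $t_i$ and independent random signs,

$$
E\sup_t\sum_i\epsilon_ih_i(t_i)\le\sqrt2\,L\,E\sup_t\sum_{i,l}\epsilon_{il}t_{il}.
$$

It remains to bound $E\sup_\Theta\theta^T\xi$, where $\xi$ is an average of randomly signed regressors. The coordinates of $\xi$ are sub-Gaussian at scale $C/\sqrt n$, so this is at most $\Gamma\min\{\sqrt{r+2}\,E|\xi|_\infty,E|\xi|_2\}\le Cw$. The term $g_0$ contributes at most $C/\sqrt n$.

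### S.1.2 Parts (a) and (b)

*Stages 1 and 2.* A correct model has its coefficient vector in $\Theta$, and its excess logistic risk is an expected Kullback–Leibler divergence. By Equation (S.1), Pinsker's inequality and $\pi\ge1/\Gamma$, we have $E\|\hat\pi-\pi\|^2\le Cw$ if MS is correct, and $E\|\hat\lambda_1-\lambda_1\|^2\le Cw$ if Imp is correct.

The observed-data loss is

$$
-(1-R)\log P_\theta(A,Y\mid X)-R\log\sum_aP_\theta(a,Y\mid X),
$$

which is Lipschitz in its three linear predictors. It also equals $-\log P_\theta(Y\mid X)-(1-R)\log P_\theta(A\mid X,Y)$. If PS and OR are correct, its excess risk is therefore a sum of two divergences, and the second is at least $(2/\Gamma)\|\lambda_{1,\theta}-\lambda_1\|^2$. Hence the Bayes imputation has expected squared error at most $Cw$.

The complete-case squared loss has mean $E\{\pi(\hat\lambda_1-\lambda_1)^2\}$ plus a constant. Selecting between two candidates on fold 2 adds at most $C/\sqrt n$ to the smaller mean, in expectation.

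In every scenario covered by the estimator, there is thus $j\in\{1,2\}$ with $E\varepsilon_j\le C\sqrt w$, where $\varepsilon_1=\|\hat\pi-\pi\|$ and $\varepsilon_2=\|\hat\lambda_1-\lambda_1\|$.

*Stage 3.* Given the first two folds, MAR implies

$$
\begin{aligned}
E(W_a^{(1)}\mid X,Y)-\lambda_a&=\lambda_a(\pi/\hat\pi-1),\\
E(W_a^{(2)}\mid X,Y)-\lambda_a&=\hat\lambda_a-\lambda_a,\\
E(W_a\mid X,Y)-\lambda_a&=(\pi/\hat\pi-1)(\lambda_a-\hat\lambda_a).
\end{aligned}
$$

The conditional biases of $W_a^{(j)}$ and $W_a$ therefore have norm at most $C\varepsilon_j$. Replacing the weights by the true $\lambda_a$ gives the full-data logistic risk, and the unweighted losses have norm at most $C$ on $\Theta$.

By Cauchy–Schwarz and Equation (S.1), the empirical losses with weights $W_a^{(j)}$ and $W_a$ are uniformly within some $\zeta$ of that risk, where $E\zeta\le C\sqrt w$. The $j$th fit has excess risk at most $2\zeta$, and the selected fit at most $4\zeta$. Pinsker's inequality and positivity give $E\|\hat e_a-e_a\|\le Cw^{1/4}$ if PS is correct, and $E\|\hat\mu_a-\mu_a\|\le Cw^{1/4}$ if OR is correct. These optimizations are convex because $W_a^{(1)},W_a^{(2)}\ge0$.

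*Stage 4.* Before clipping, $\hat\tau_a$ has conditional variance at most $C/n$ and conditional bias

$$
E\left[\{E(W_a\mid X,Y)-\lambda_a\}\frac{Y-\hat\mu_a}{\hat e_a}\right]+E\left[\left(\frac{e_a}{\hat e_a}-1\right)(\mu_a-\hat\mu_a)\right].
$$

The expected absolute value of this bias is at most $Cw^{1/4}$. The logit is Lipschitz on the clipping interval, which proves (a) and (b).

### S.1.3 Part (c)

We use gradient descent with queried gradients, as in [15]. Put $w'=\sqrt{r\log n/n}$, and again assume $w'\le1$.

Suppose $|\phi|\le C(1+|\nu^TX|)$ for a unit vector $\nu$. Truncating $\phi$ at a large multiple of $\sqrt{\log n}$ changes its mean by at most $C/\sqrt n$. After rescaling, one query therefore gives $E\phi$ within $C\sqrt{\log n/n}$. This applies to every gradient coordinate, loss and final average used by $\hat\tau^{DR}$.

A queried gradient $\hat g$ has norm at most $C\sqrt p$. By the $\ell_1$ constraint, its error satisfies $|(\hat g-g)^T(\theta-\theta')|\le Cw'$ for $\theta,\theta'\in\Theta$. For any vectors $\hat g_t$ of this size, $N$ projected gradient steps with a suitable step length satisfy [16]

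$$
\frac1N\sum_{t=1}^N\hat g_t^T(\theta_t-\theta)\le C\sqrt{p/N}\qquad(\theta\in\Theta).
$$

Take $N=pn$. By convexity, the average iterate minimizes the population loss within $Cw'$, using $O(p^2n)$ queries. Stages 1, 3 and 4 of S.1.2 now apply with $w'$ in place of $w$. ∎

## S.2 Construction of the Populations

### S.2.1 Two Odd Functions

For $z=(u,v)\in\mathbb R^2$, set

$$
e_1(z)=\operatorname{expit}(bu),\qquad \mu_a(z)=\operatorname{expit}\{b(v+a-1/2)\},
$$

and let $P_{ay}(z)=e_a\mu_a^y(1-\mu_a)^{1-y}$. The identity $1+\exp(t)=2\exp(t/2)\cosh(t/2)$ gives

$$
\log\frac{P_{1y}(z)}{P_{0y}(z)}=F(z)+b(y-1/2),\qquad
F(z)=bu-\log\frac{\cosh\{b(v+1/2)/2\}}{\cosh\{b(v-1/2)/2\}}.\tag{S.2}
$$

Define

$$
h_1=2(e_1\mu_1+e_0\mu_0)-1,\qquad h_2=\tanh(F/2).
$$

Both are continuous and take values in $(-1,1)$. Both are odd, since $F$ is odd, $e_a(-z)=e_{1-a}(z)$ and $\mu_a(-z)=1-\mu_{1-a}(z)$.

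**Lemma S.1.** *For $k=2$ and $b>0$, or for $k=3$ and $b$ at least an absolute constant $b_0$, there exist a positive definite matrix $\Sigma$, a square $K=[-\varrho,\varrho]^2$ with $\varrho\ge1$, and $\eta>0$ with the following property. For $j=1,2$, there is an even continuous density $f_j\ge\eta/|K|$ on $K$ such that both $(1\pm h_j)f_j$ are densities with the moments of $N(0,\Sigma)$ up to degree $k$. When $k=3$, $\Sigma$, $K$ and $\eta$ do not depend on $b$.*

We prove the lemma in S.2.2–S.2.4. Let $\Phi_j(z)$ list $1,u^2,uv,v^2$ and the products of $h_j$ with all odd-degree monomials of degree at most $k$. Every entry is even. Put

$$
m=(1,\Sigma_{11},\Sigma_{12},\Sigma_{22},0,\dots,0).
$$

It suffices to find an even continuous $f_j\ge\eta/|K|$ with $\int_K\Phi_jf_j=m$, because the remaining moment conditions involve odd integrands.

For a coefficient vector $\theta$, write

$$
\theta^T\Phi_j=q_0+Q+h_jH,\qquad Q=q_1u^2+q_2uv+q_3v^2,
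$$

where $H$ is an odd polynomial of degree at most $k$.

### S.2.2 Two Moments

Let $k=2$ and $\Sigma=I_2$. We claim that $\theta\ne0$ and $\theta^T\Phi_j\ge0$ on $\mathbb R^2$ imply $\theta^Tm>0$.

Taking $z=0$ gives $q_0\ge0$. Letting $z\to\infty$ along rays gives $Q\ge0$. Thus $\theta^Tm=q_0+q_1+q_3$ is positive unless $q_0=0$ and $Q=0$. In that case $H$ is a nonzero linear form with $h_jH\ge0$, so $h_j$ vanishes on the line $H=0$ by continuity.

All zeros of $h_1$ satisfy $|v|<1/2$, so for $j=1$ the line must be $v=0$. But $h_1(u,0)=\tanh(bu/2)\tanh(b/4)\ne0$ for $u\ne0$. All zeros of $h_2$ satisfy $|u|\le1/2$, so for $j=2$ the line must be $u=0$. But $F(0,v)\ne0$ for $v\ne0$. This proves the claim.

### S.2.3 Three Moments

Let $k=3$, and let $[v]$ denote the projection of $v$ onto $[-1/2,1/2]$. As $b\to\infty$, we have $F/b\to u-[v]$, and $h_j\to1$ pointwise on $U_j$, where

$$
U_1=\{v>1/2\}\cup\{u>0,\ |v|<1/2\},\qquad U_2=\{u>[v]\}.
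$$

Let $\mathcal C_j$ be the compact set of unit vectors $\theta$ for which the cubic $G=q_0+Q+H$ is nonnegative on the closure $\bar U_j$. We show that on $\mathcal C_1\cup\mathcal C_2$,

$$
q_0\ge0,\qquad q_0=0\Rightarrow q_3\ge0,\qquad q_0=q_3=0\Rightarrow q_1+2q_2>0.\tag{S.3}
$$

The first statement holds because $0\in\bar U_j$. Now suppose $q_0=0$. Evaluating $G$ at $\pm z$ gives

$$
Q(z)\ge|H(z)|\quad\text{whenever }z,-z\in\bar U_j.\tag{S.4}
$$

*Case $j=1$.* Equation (S.4) applies to $(0,v)$ for $|v|\le1/2$, so $q_3\ge0$. Suppose $q_3=0$. Then $G$ vanishes on this segment, so $G=uG_1$ for a polynomial $G_1$. For $v>1/2$, $G$ is nonnegative for both signs of $u$, which forces $G_1(0,v)=0$. Hence $u$ also divides $G_1$, and

$$
G=u^2(q_1+t_1u+t_2v)
$$

for some $t_1,t_2$. In particular $q_2=0$. Nonnegativity on the line $v=1$ gives $t_1=0$, and nonnegativity at $(1,\pm1/2)$ gives $q_1\ge|t_2|/2$. Since $G\ne0$, we have $q_1>0$.

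*Case $j=2$.* Equation (S.4) applies on the whole curve $u=[v]$. The points $(1/2,x/2)$ give

$$
q_1+q_2x+q_3x^2\ge0\qquad(x\ge1),
$$

so $q_3\ge0$. If $q_3=0$, this affine function is positive at $x=2$ unless $q_1=q_2=0$.

In that remaining case $Q=0$, and Equation (S.4) makes $H$ vanish on segments of the three lines $u=\pm1/2$ and $u=v$. Therefore $G=H=t(u^2-1/4)(u-v)$ for some $t$. The product has opposite signs at $(1/4,0)$ and $(1,0)$, which both lie in $U_2$. Thus $t=0$, contradicting $\theta\ne0$. This proves Equation (S.3).

We now use an elementary fact twice. If $f,g$ are continuous on a compact set, $f\ge0$, and $g>0$ where $f=0$, then $Mf+g>0$ for all large $M$. First, it gives $M>4$ such that $q_1+2q_2+Mq_3>0$ on $(\mathcal C_1\cup\mathcal C_2)\cap\{q_0=0\}$. Second, it gives $\varepsilon>0$ such that

$$
\theta^Tm=q_0+\varepsilon(q_1+2q_2+Mq_3)>0\quad\text{on }\mathcal C_1\cup\mathcal C_2,
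\qquad\text{where }\Sigma=\varepsilon\begin{pmatrix}1&2\\2&M\end{pmatrix}.\tag{S.5}
$$

This $\Sigma$ is positive definite.

### S.2.4 Existence of the Densities

We claim that there are $\varrho\ge1$, $\kappa>0$ and, when $k=3$, $b_0$, such that for $j=1,2$,

$$
|\theta|_2=1,\quad\theta^T\Phi_j\ge0\text{ on }K\quad\Longrightarrow\quad\theta^Tm\ge\kappa.\tag{S.6}
$$

Here $b$ is fixed if $k=2$, and ranges over $[b_0,\infty)$ if $k=3$.

Otherwise, for each integer $i$ there is a counterexample $\theta_i$ with $\varrho=i$, $\kappa=1/i$ and, when $k=3$, $b\ge i$. Pass to a subsequence with fixed $j$ and $\theta_i\to\theta$. Then $|\theta|_2=1$ and $\theta^Tm\le0$. Pointwise limits give $\theta^T\Phi_j\ge0$ on $\mathbb R^2$ if $k=2$, and $\theta\in\mathcal C_j$ if $k=3$. This contradicts S.2.2 or Equation (S.5).

Let $\bar\Phi_j$ be the mean of $\Phi_j$ under the uniform law on $K$. It is bounded uniformly in $b$, so we can choose $\eta>0$ with $\eta|\bar\Phi_j|_2\le\kappa/2$ for all $b$ and $j$. Consider the smooth convex function

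$$
J(\theta)=\int_K\exp\{-\theta^T\Phi_j(z)\}\,dz+\theta^T(m-\eta\bar\Phi_j).
$$

It tends to infinity along every ray from the origin. Indeed, if $\theta^T\Phi_j$ is negative somewhere on $K$, the integral grows exponentially. Otherwise the linear term grows, by Equation (S.6).

A finite convex function with this property has a minimizer $\theta_*$. The equation $\nabla J(\theta_*)=0$ says that

$$
f_j=\eta/|K|+\exp(-\theta_*^T\Phi_j)
$$

satisfies $\int_K\Phi_jf_j=m$. This proves Lemma S.1. ∎

### S.2.5 Proof of Theorem 2

Draw $Z\sim f_1$, and draw $(A,Y)$ with probabilities $P_{ay}(Z)$. Observe $A$ with probability

$$
\pi(z,y)=\omega\,\frac{P_{ay}(0)\{1+(2a-1)h_2(z)\}f_2(z)}{P_{ay}(z)f_1(z)}.\tag{S.7}
$$

By Equation (S.2) and $(1+h_2)/(1-h_2)=\exp(F)$, the right side is the same for $a=0$ and $a=1$. Thus MAR holds. The function is continuous and positive on $K$, and we choose $\omega\in(0,1/2)$ small enough that $\pi\le1/2$.

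The joint densities of $Z$ with the events $\{Y=y\}$ and $\{A=a,Y=y,R=0\}$ are, respectively,

$$
\tfrac12\{1+(2y-1)h_1\}f_1
\qquad\text{and}\qquad
\omega P_{ay}(0)\{1+(2a-1)h_2\}f_2.
$$

By Lemma S.1, these events have probabilities $1/2$ and $\omega P_{ay}(0)$. Given either event, $Z$ has the moments of $N(0,\Sigma)$ up to degree $k$. By subtraction, the same holds given $\{Y=y,R=1\}$, which has probability $(1-\omega)/2$.

Define $P_V$ by drawing an independent $\xi\sim N(0,I_p)$ and setting

$$
X=V\Sigma^{-1/2}Z+(I_p-VV^T)\xi .
$$

Define $P_0$ by drawing independently $X\sim N(0,I_p)$, $(A,Y)$ with probabilities $P_{ay}(0)$, and $R$ with $P(R=0)=\omega$. The preceding paragraph proves (c).

Under $P_0$, $\pi$ and $e_1$ are constant, $\operatorname{logit}\lambda_1=b(Y-1/2)$, and $\operatorname{logit}\mu_a=b(a-1/2)$. Under $P_V$, we have $Z=\Sigma^{1/2}V^TX$, so PS and OR are logistic with at most $r$ nonzero slopes. All these coefficient norms are bounded independently of $p$, $r$ and $V$. Positivity holds because $Z\in K$, and each $\nu^TX$ is a uniformly bounded variable plus a centered normal variable of variance at most one. A single $\Gamma=\Gamma(k,b)$ therefore serves for all the laws, and (a) follows.

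Finally, $\tau_a=E\mu_a(Z)$ does not depend on $V$, and $\tau_1>\tau_0$ gives $\tau_*>1$. The function $\mu_1=\operatorname{expit}(b+\operatorname{logit}\mu_0)$ is strictly concave in $\mu_0$, and $\mu_0(Z)$ is not constant. Jensen's inequality gives $\tau_*<\exp(b)$. By symmetry $\tau_0=1-\tau_1$, and

$$
1-\tau_1\ge\frac12\int_{K\cap\{v\le-1/2\}}f_1\ge\frac\eta8.
$$

Hence $\tau_*=\{\tau_1/(1-\tau_1)\}^2\le64/\eta^2$, which is an absolute constant when $k=3$. This proves (b). ∎

## S.3 Proof of the False Solution

Let $\vartheta_0$ collect the values of $(\gamma,\delta,\alpha,\beta,\tau_0,\tau_1)$ under $P_0$. All slopes on $X$ vanish at $\vartheta_0$. Within each stratum, the estimating functions at $\vartheta_0$ are therefore polynomials in $X$ of degree at most one, and their derivatives have degree at most two. By Equation (4), their means and mean Jacobian are the same under $P_V$ and $P_0$.

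Under $P_0$ the means vanish, because all models are correct. Moreover, at the true $\gamma$, $E_0(W_a\mid X,Y)$ equals the true $\lambda_a$ for every working imputation. The means of Equation (3) are then the full-data equations. The mean Jacobian is thus block triangular. Its diagonal blocks are $-I_2$ and the negatives of four positive definite logistic information matrices, so it is nonsingular.

When $p=2$, $X$ is bounded under $P_V$, so the estimating functions and their first two derivatives are continuous and bounded near $\vartheta_0$. Under these conditions, a zero of the mean with nonsingular mean Jacobian is the limit of a $\sqrt n$-consistent sequence of sample solutions, which exist with probability tending to one [17, Theorems 5.41 and 5.42]. This gives $\hat\tau=\exp(b)+O_p(n^{-1/2})$. At $\vartheta_0$, both imputations equal $\operatorname{expit}\{b(Y-1/2)\}$.

The same degree argument applies to the score and Hessian of the observed-data log-likelihood. Under $P_0$, the score has mean zero, and the information is at least $\omega$ times the full-data information. The expected Hessian under $P_V$ is therefore negative definite. ∎

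## S.4 Proof of the Lower Bounds

The arguments in this section follow the methods of [6, 7, 10]. We give them in full.

### S.4.1 Pairwise Correlations

Put $r'=\lfloor r/2\rfloor$ and $B=\lfloor p/(2r')\rfloor$, so that $r'\ge r/3$ and $r'B\ge p/4$. Take $2r'$ disjoint blocks of $B$ coordinates, and assign $r'$ blocks to each column of $V$. Independently in each block, choose one coordinate uniformly and give it the value $\pm1/\sqrt{r'}$ with a random sign.

For independent draws $V,V'$, we have $V^TV'=\operatorname{diag}(\rho_1,\rho_2)$. For $|t|\le1$,

$$
E\exp(tr'\rho_1)=\{1+(\cosh t-1)/B\}^{r'}\le\exp(r't^2/B).
$$

Use $|x|^j\le(j/t)^j\exp(t|x|-j)$ with $t=\min\{1,\sqrt{jB/r'}\}$. This gives $E|r'\rho_1|^j\le2(j/t)^j$, and hence

$$
(E|\rho_1|^j)^{1/j}\le6\max\{j/r,\sqrt{j/p}\}.\tag{S.8}
$$

The same bound holds for $\rho_2$.

The observed-data likelihood ratio of $P_V$ to $P_0$ is $L_V(x,s)=g_s(V^Tx)$. Here $g_s$ is the density of $\Sigma^{-1/2}Z$ given $S=s$, relative to $N(0,I_2)$. It is bounded and does not depend on $p$, $r$ or $V$.

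Let $c_{s,ij}$ be the coefficients of $g_s-1$ in the orthonormal Hermite basis. Moment matching gives $c_{s,ij}=0$ for $i+j\le k$. Under $P_0$, the coordinates of $V^TX$ and $V'^TX$ form two independent standard normal pairs with correlations $\rho_1$ and $\rho_2$. Therefore

$$
\Psi(V,V'):=E_0\{(L_V-1)(L_{V'}-1)\}=\sum_sP_0(S=s)\sum_{i+j>k}c_{s,ij}^2\rho_1^i\rho_2^j.
$$

It follows that $|\Psi|\le\chi(|\rho_1|^{k+1}+|\rho_2|^{k+1})$, where $\chi=E_0(L_V-1)^2$ is finite and depends only on $(k,b)$. Apply Equation (S.8) with $j=(k+1)D$. For sufficiently small $c$, Equation (5) implies

$$
n\|\Psi\|_D\le1/8,\qquad\text{where }\|\Psi\|_D=(E|\Psi|^D)^{1/D}.\tag{S.9}
$$

### S.4.2 Statistical Queries

Fix a query $\phi$, and put $\sigma^2=\operatorname{Var}_0\phi$ and $t_V=E_V\phi-E_0\phi$. Call $V$ *detected* if $E_0\phi$ is not a valid answer under $P_V$. For such $V$,

$$
\sigma^2\le E_0\phi\,(1-E_0\phi)\le E_V\phi\,(1-E_V\phi)+|t_V|\le2nt_V^2,
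$$

where the last inequality holds because $|t_V|$ exceeds both terms of the tolerance.

If $\sigma=0$, no $V$ is detected, since $P_V\ll P_0$. Otherwise, let $\mathcal V$ contain the detected $V$ with $t_V>0$, and let $x$ be its probability. Then

$$
\frac{x\sigma}{\sqrt{2n}}\le E\{t_VI(V\in\mathcal V)\}
\le\sigma\left[E\{\Psi(V,V')I(V,V'\in\mathcal V)\}\right]^{1/2}
\le\sigma\left(\|\Psi\|_D\,x^{2-2/D}\right)^{1/2}.
$$

The second inequality is Cauchy–Schwarz, applied to $t_V=E_0\{(\phi-E_0\phi)(L_V-1)\}$. The third is Hölder's inequality. Equation (S.9) gives $x\le2^{-D}$. The same argument covers $t_V<0$, so each query detects $V$ with probability at most $2^{1-D}$.

Let the oracle answer $E_0\phi$ whenever this is valid, and the exact mean otherwise. Fix the random choices of the algorithm and follow its queries under $P_0$. With probability at least $3/4$ over $V$, none of them detects $V$, and the output is the same under $P_V$ and $P_0$.

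Let $q$ be the probability that the error under $P_0$ is less than $\Delta/2$. The two targets differ by $\Delta$, so the probability of an error at least $\Delta/2$ under $P_V$, averaged over $V$, is at least $3q/4$. Since $\max(1-q,3q/4)\ge3/7$, part (a) follows.

### S.4.3 Statistics of Order $D$

Under $P_0$, a statistic $T$ of order $D$ has the orthogonal Hoeffding decomposition

$$
T=E_0T+\sum_{1\le|I|\le D}T_I,
$$

where $T_I$ depends on the observations indexed by $I$ and integrates to zero in each of them. Consequently $E_VT_I=E_0[T_I\prod_{i\in I}\{L_V(O_i)-1\}]$. Let $\bar E$ denote $E_V$ averaged over $V$. Cauchy–Schwarz and Equation (S.9) give

$$
(\bar ET-E_0T)^2\le\operatorname{Var}_0(T)\sum_{l=1}^D\binom nlE\Psi^l
\le\operatorname{Var}_0(T)\{\exp(1/8)-1\}\le\tfrac14\operatorname{Var}_0(T).
$$

Suppose the root mean squared error of $T$ is at most $\epsilon$ under $P_0$ and every $P_V$. Then

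$$
\Delta\le|b-E_0T|+|E_0T-\bar ET|+|\bar ET-\log\tau_*|\le\epsilon+\epsilon/2+\epsilon.
$$

Thus $\epsilon\ge2\Delta/5$, which proves part (b). ∎
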